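\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\T}{\mathcal T}
\newcommand{\rankp}{\operatorname{rank}_{+}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\sur}{\operatorname{sur}}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{The Identifiability Threshold of Sparse Nonnegative Tensor Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parameter count shows that a complex decomposition of an
$n\times\cdots\times n$ tensor of order $d\ge3$ cannot be unique once it has
more than about $n^{d-1}/d$ terms. We show that, for sparse factors,
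nonnegativity raises this limit by the full factor $d$. If the factors have
random supports with mean size between $C\log n$ and $cn^{1/d}$, then with
high probability a nonnegative decomposition with $R$ terms is unique if and
only if $R\le n^{d-1}-1$. This holds simultaneously for all positive values on
the supports, and at polynomially small density the terms can be recovered in
polynomial time. Little randomness is needed: arbitrary sparse supports in
which no index is too frequent become identifiable, up to
$(1-\varepsilon)n^{d-1}$ terms, after a constant number of random indices is
added to each factor. For random supports of logarithmic or smaller size, we
prove that an exchange of two terms is the only obstruction to uniqueness up to
$(1-\varepsilon)n^{d-1}$ terms. The main tool is a covering inequality, which
rests on a short description of the cells missed by a family of axis-parallel
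lines.
\end{abstract}

\section{Introduction}\label{sec:intro}

The terms of a nonnegative tensor decomposition can be interpreted only if the
tensor determines them. In a latent class model, for example, the terms are
subpopulations, and a second decomposition of the same length is a second
explanation of the same data \citep{AMR2009}. A basic question is therefore how
many terms can be identified.

For tensors of order $d\ge3$ and side $n$, two numbers frame this question. A
rank-one tensor has $d(n-1)+1$ parameters, so no decomposition with more than
\begin{equation}\label{eq:count}
\frac{n^d}{d(n-1)+1}=\Bigl(\frac1d+o(1)\Bigr)n^{d-1}
\end{equation}
terms is unique over $\mathbb C$. The largest possible nonnegative rank is
$n^{d-1}$, about $d$ times as large \citep{SMS2018}. Between these two numbers,
no criterion that ignores signs can prove uniqueness.

Existing results for typical factors stay below \eqref{eq:count}. The conditions
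of \citet{Kruskal1977} and \citet{LP2023} allow $O(n)$ terms, or
$O(n^{\lfloor d/2\rfloor})$ after reshaping. Generic identifiability reaches the
order of \eqref{eq:count} for dense factors \citep{CO2012} and passes to
nonnegative tensors \citep{QCL2016}. Efficient algorithms for third-order
tensors handle $O(n)$ terms under algebraic conditions
\citep{KMW2025,Sivan2026} and about $n^{3/2}$ dense random terms
\citep{MSS2016}. Beyond that, dense random instances appear to require
superpolynomial time \citep{Wein2023,JMX2026}.

\citet{WY2026a} asked how much identifiability comes from nonnegativity itself.
They added a support-dependent positive scattering term to the Lovitz--Petrov
condition and tested the resulting criterion on factors with Bernoulli supports.
With $n=6$ and five terms, almost every instance that violated the criterion had
an alternative obtained by exchanging just two terms. They suggested that the
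criterion might be nearly necessary in this ensemble. Their criterion also
certifies designed patterns with $n^{d-1}$ terms, such as the cells of a Latin
square, because no axis-parallel line meets two of the terms. In a random
pattern of that length, every line meets many terms. A sequel decides uniqueness
exactly, in time that is polynomial for a fixed number of terms
\citep{WY2026b}.

This paper determines the threshold of the Bernoulli ensemble in the sparse
regime. If the mean support size is between $C\log n$ and a small multiple of
$n^{1/d}$, then with high probability a decomposition with $R$ terms is
\[
\text{minimal}\iff R\le n^{d-1},
\qquad
\text{unique}\iff R\le n^{d-1}-1 .
\]
Thus uniqueness persists until the trivial decomposition into fibers becomes a
competitor. To our knowledge, this is the first uniqueness theorem for random
factors beyond \eqref{eq:count}. We prove two further results up to
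$(1-\varepsilon)n^{d-1}$ terms. The first allows an adversary to choose all but
a constant number of the indices in each support. The second covers arbitrarily
sparse random factors and shows that two-term exchanges account for all failures
of uniqueness. The role of pairs in the experiment of Wang and Yuan therefore
persists in high dimension. The near necessity of their criterion does not: it
certifies only a vanishing fraction of the range $R<n^{d-1}$, even after
reshaping.

The starting point is that a nonnegative decomposition covers the support of the
tensor by boxes \citep{Yannakakis1991}. Covering and matching arguments for
random sparse patterns appear in work on intersection graphs \citep{BT2006} and
overcomplete topic models \citep{AHJK2015}. Here the difficulty is that, near
the threshold, a single line covers as much of the support as a prescribed term,
and a competitor may combine lines of all $d$ directions. We show that if such a
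family misses $nv$ cells, then the missed set can be described with $O(v\log n)$
bits. This makes a union bound effective down to the last term. The description
adapts the cone argument from coboundary expansion
\citep{LM2006,Gromov2010,DK2012}.

Section~\ref{sec:main} states the results. Section~\ref{sec:covers} reduces
uniqueness to covering and studies families of lines, and
Section~\ref{sec:geometry} describes the boxes in a random support.
Sections~\ref{sec:exact}, \ref{sec:semi} and \ref{sec:pairs} prove the three
theorems. Section~\ref{sec:consequences} locates the sparsity threshold and
compares the results with positive scattering.

\section{Problem Setup and Main Results}\label{sec:main}

Fix $d\ge3$, put $N=n^{d-1}$, and let
\begin{equation}\label{eq:decomposition}
\T=\sum_{r=1}^R P_r,\qquad
P_r=a_r^{(1)}\otimes\cdots\otimes a_r^{(d)},\qquad
a_r^{(j)}\in\mathbb R_{\ge0}^n\setminus\{0\}.
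\end{equation}
The decomposition is \emph{minimal} if $R$ equals the nonnegative rank
$\rankp(\T)$. It is \emph{unique} if every expression of $\T$ as a sum of at
most $R$ nonzero nonnegative rank-one tensors has the same multiset of terms.
Its \emph{pattern} is the family of supports $A_r^j=\supp(a_r^{(j)})$. We call a
pattern \emph{identifiable} if \eqref{eq:decomposition} is unique for every
choice of positive values on these supports.

Elements of $[n]^d$ are \emph{cells}, and $x^{j\leftarrow i}$ is the cell $x$
with its $j$th coordinate replaced by $i$. The \emph{line} through $x$ in
direction $j$ is $\{x^{j\leftarrow i}:i\in[n]\}$. The restrictions of $\T$ to
the $N$ lines in one direction have rank at most one, so $\rankp(\T)\le N$.

In the \emph{Bernoulli ensemble} of \citet[Section~8.2]{WY2026a}, the sets
$A_r^j$ are independent. Each contains every index independently with
probability $p$, conditioned on being nonempty. Both $p$ and $R$ may depend on
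$n$, and \emph{with high probability} means with probability tending to one as
$n\to\infty$.

\begin{theorem}[Exact threshold]\label{thm:exact}
Fix $d\ge3$ and $\gamma\in(0,1)$. There are constants $c,C>0$ such that, if
\begin{equation}\label{eq:regime}
C\log n\le np\le n^{1-\gamma},\qquad Rp^d\le c,\qquad R\le N,
\end{equation}
then the following hold with high probability in the Bernoulli ensemble.
\begin{enumerate}[(i)]
\item For all positive values on the supports, $\rankp(\T)=R$.
\item If $R\le N-1$, the pattern is identifiable.
\item If $Rp^d\le n^{-\gamma}$, a deterministic algorithm computes the terms
$P_r$ from $\T$ and $p$ with polynomially many arithmetic operations.
\end{enumerate}
\end{theorem}

The hypothesis $Rp^d\le c$ allows a small constant fraction of the entries of
$\T$ to be nonzero. It holds for every $R\le N$ when $np\le(cn)^{1/d}$. Both
bounds on $R$ are then exact: the decomposition into lines is a different
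decomposition when $R=N$, and a shorter one when $R>N$.

Nonnegativity is essential. The generic complex rank is $(1/d+o(1))N$
\citep{AOP2009}, and every real tensor has real rank at most twice the generic
rank \citep{BT2015}. Near the threshold, the decompositions in
Theorem~\ref{thm:exact} are therefore not even minimal over $\mathbb R$.

The second result shows that most of each support may be chosen arbitrarily.

\begin{theorem}[Arbitrary sparse supports]\label{thm:semi}
Fix $d\ge3$, $\varepsilon\in(0,1)$ and $\gamma\in(0,1/2]$. There is a constant
$K$ with the following property. Let $R\le(1-\varepsilon)N$, and let
$D_r^j\subseteq[n]$ be any sets of size at most $n^{\gamma/(4d^2)}$ such that,
in each mode, no index belongs to more than $n^{-\gamma}N$ of them. Form $A_r^j$
by adding $K$ independent uniform indices to $D_r^j$. Then the pattern $(A_r^j)$
is identifiable with high probability.
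\end{theorem}

Since the values are arbitrary, the added entries may be as small as we like.

Very small supports create a local obstruction. Two distinct terms form a
\emph{nested pair} if they have the same one-element support in each of $d-2$
modes, and one support contains the other in a further mode. Their sum is then a
coordinate tensor times $x_1\otimes y_1+x_2\otimes y_2$, with
$\supp x_1\subseteq\supp x_2$. For small $t>0$, the expressions
\[
x_1\otimes(y_1+ty_2)+(x_2-tx_1)\otimes y_2
\]
give infinitely many nonnegative decompositions of that sum. This is the pair
construction of \citet[Section~8.3]{WY2026a}, which is classical for matrices
\citep{Laurberg2008}.

\begin{theorem}[Pairs are the only obstruction]\label{thm:pairs}
Fix $d\ge3$ and $\varepsilon,\gamma\in(0,1)$, and let $c$ be as in
Theorem~\ref{thm:exact}. Suppose that $0<np\le n^{1-\gamma}$, $Rp^d\le c$ and
$R\le(1-\varepsilon)N$. With high probability, a pattern from the Bernoulli
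ensemble either is identifiable or contains a nested pair. In the second case,
no choice of values gives a unique decomposition.
\end{theorem}

The table compares the ranges, with $C\log n\le np\le(cn)^{1/d}$ in the last two
rows. The third row is proved in Proposition~\ref{prop:scattering}.
\begin{center}
\begin{tabular}{lll}
\toprule
Method & Factors & Number of terms\\
\midrule
Kruskal, Lovitz--Petrov, with reshaping & arbitrary & $O(n^{\lfloor d/2\rfloor})$\\
Generic identifiability & dense & at most $(1/d+o(1))N$\\
Positive scattering, with reshaping & Bernoulli & less than $5N/(np)$\\
This paper & Bernoulli & $N-1$\\
\bottomrule
\end{tabular}
\end{center}

\section{Box Covers and Families of Lines}\label{sec:covers}

This section contains the tools shared by the three proofs. We first show that a
competing decomposition produces a small cover of part of the support. We then
study how much a family of lines can cover.

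\subsection{From Decompositions to Covers}

A \emph{box} is a nonempty product $I_1\times\cdots\times I_d\subseteq[n]^d$.
For $r\in[R]$ and $S\subseteq[R]$, put
\[
B_r=A_r^1\times\cdots\times A_r^d,\qquad
\Omega=\supp\T=\bigcup_rB_r,\qquad
\Omega(S)=\Omega\setminus\bigcup_{s\notin S}B_s .
\]
A box contained in $\Omega$ is \emph{foreign} if it is contained in no $B_r$. A
cell of $B_r$ is \emph{private} if it lies in no other $B_s$. A subset of $B_r$
is \emph{linking} if, for all $j$ and all $i,i'\in A_r^j$, it contains both
$x^{j\leftarrow i}$ and $x^{j\leftarrow i'}$ for some $x$.

A rank-one tensor that is supported in $B_r$ and agrees with $P_r$ on a linking
set equals $P_r$. Indeed, the ratios of the entries at $x^{j\leftarrow i}$ and
$x^{j\leftarrow i'}$ determine each factor up to scale, and one entry fixes the
overall scale.

\begin{lemma}[Cover criterion]\label{lem:cover}
Suppose that the private cells of every $B_r$ form a linking set. If $\T$ has a
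nonnegative decomposition with $q\le R$ terms other than
\eqref{eq:decomposition}, then there is a nonempty $S\subseteq[R]$ such that
$\Omega(S)$ is covered by at most $|S|-(R-q)$ foreign boxes.
\end{lemma}

\begin{proof}
The supports of the competing terms are boxes with union $\Omega$. Assign each
one that is not foreign to a box $B_r$ containing it, and let $S$ be the set of
indices that receive nothing. At least $R-|S|$ supports are assigned, and they
all miss $\Omega(S)$. The others are foreign and cover $\Omega(S)$.

If $S$ were empty, there would be exactly one competing term $Q_r$ assigned to
each $B_r$, and no other term. Then $Q_r$ would agree with $P_r$ on the private
cells, so $Q_r=P_r$ for all $r$.
\end{proof}

\subsection{The Complement of a Family of Lines}

A family of nearly $N$ lines can be chosen in very many ways. The next lemma
shows that there are few possibilities for the set it misses, if that set is
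small.

\begin{lemma}[Short description]\label{lem:cone}
Let $V$ be the set of cells missed by a family of $m<N$ lines, and put
$v=|V|/n$.
\begin{enumerate}[(i)]
\item One has $v\ge N-m$.
\item The set $V$ is contained in a union of at most $2^{d+1}v$ lines.
\item For $t\ge1$, at most $n^{C_0t}$ sets $V$ with $v\le t$ arise in this way,
where $C_0$ depends only on $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g=1-\sum_\ell\mathbf 1_\ell$, summed over the family. Then $g$ takes values
in $\{1-d,\dots,1\}$, and $V=\{g=1\}$. Its sum over all cells is $n(N-m)>0$.
This proves (i), and shows that $g$ is negative on at most $|V|$ cells. Hence
$|\supp g|\le2nv$.

For cells $x,z$ and $J\subseteq[d]$, let $x^{J\leftarrow z}$ agree with $z$ on
$J$ and with $x$ elsewhere. Each summand of $g$ is independent of some
coordinate, so
\begin{equation}\label{eq:cone}
\sum_{J\subseteq[d]}(-1)^{|J|}g(x^{J\leftarrow z})=0 .
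\end{equation}
For $J\ne\varnothing$, the set $Y_J=\{x:g(x^{J\leftarrow z})\ne0\}$ is a union
of $|Y_J|/n$ parallel lines. If $z$ is uniform, then
$\mathbb E|Y_J|=|\supp g|$. We may therefore fix $z$ with
$\sum_{J\ne\varnothing}|Y_J|\le2^{d+1}nv$. By \eqref{eq:cone}, the sets $Y_J$
cover $\supp g$, which proves (ii).

Identity \eqref{eq:cone} also determines $g$ from its values on the $d$
hyperplanes $x_j=z_j$. At most $\sum_j|Y_{\{j\}}|/n\le2^{d+1}v$ of these values
are nonzero. Listing them along with $z$ gives at most
$n^d(dn^d+1)^{2^{d+1}t}$ possibilities, which proves (iii).
\end{proof}

\subsection{Random Witnesses}

A random box contains many independent cells, which we call its
\emph{witnesses}. Witnesses are counted with multiplicity.

\begin{lemma}[Witness coupling]\label{lem:coupling}
Let $B$ be a product of independent uniformly random subsets of $[n]$ of
prescribed sizes, all at least $K$. Then $B$ can be generated together with $K$
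independent uniform cells so that, conditionally on $B$, each of these cells is
uniform on $B$.
\end{lemma}

\begin{proof}
Draw the cells first. Independently for each $j$, extend the set of their $j$th
coordinates uniformly to a set of the prescribed size. Both claims follow from
invariance under permutations of the indices within each mode.
\end{proof}

Away from the exact threshold, a constant number of witnesses per term already
defeats every family of lines.

\begin{lemma}[Lines miss many witnesses]\label{lem:coarse}
Fix $\varepsilon\in(0,1)$ and a sufficiently large constant $K$. Let
$R\le(1-\varepsilon)N$, and give each $r\in[R]$ its own $K$ independent uniform
witnesses. With high probability, for every nonempty $S\subseteq[R]$, every
family of at most $|S|$ lines misses more than $\varepsilon K|S|/2$ witnesses of
the terms in $S$.
\end{lemma}

\begin{proof}
Put $b=|S|$ and $u=b/N\le1-\varepsilon$. We may assume that the family has
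exactly $b$ lines. There are at most $\binom Rb\binom{dN}b\le(e^2d/u^2)^b$
choices of $S$ and the family. For each choice, a witness is covered with
probability at most $u$. By the Chernoff bound, the failure probability is at
most $\exp(-Kb\,D(1-\varepsilon/2\,\|\,u))$, where $D$ is binary relative
entropy.

The ratio $D(1-\varepsilon/2\,\|\,u)/\log(e/u)$ is positive and continuous on
$(0,1-\varepsilon]$ and has a positive limit at zero. So it is bounded below.
For large $K$, the total failure probability is therefore at most
$\sum_{b=1}^{R}(b/(eN))^b=O(1/N)$.
\end{proof}

\section{Support Geometry of the Bernoulli Ensemble}\label{sec:geometry}

We now show that every large box in a random support lies in a line or in a
prescribed box. In this section and the next, \eqref{eq:regime} holds with $c$
sufficiently small and $C$ sufficiently large. Put
\[
k=np,\quad \rho=Rp^d,\quad \delta=8\rho+dp\log n,\quad
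L=\Bigl\lceil\frac{3d\log n}{\log(1/\delta)}\Bigr\rceil,\quad
\eta=2^{-d-4}.
\]
Then $n\rho\le k^d$ and $\delta^L\le n^{-3d}$, and $\delta\le9c$ for large $n$.
If $k\le n^{1/(2d)}$, then $\rho\le n^{-1/2}$ and $L=O(1)$. Otherwise
$L=O(\log n)$. In both cases $L=k^{o(1)}$.

We drop the conditioning on nonempty supports, which changes probabilities by at
most $dRe^{-k}=o(1)$. For a binomial variable $X$ and $t>0$, we use
\begin{equation}\label{eq:tail}
\mathbb P(X\ge t)\le(e\,\mathbb EX/t)^t .
\end{equation}

\subsection{Parallel Lines}

For a nonempty set $\Lambda$ of lines in direction $j$, let $Z(\Lambda)$ be the
set of positions $i\in[n]$ at which every line of $\Lambda$ has a cell in
$\Omega$. Define $Z_r(\Lambda)$ in the same way with $\bigcup_{s\ne r}B_s$ in
place of $\Omega$.

\begin{lemma}[Line statistics]\label{lem:lines}
With high probability, the following hold for all $r$ and $j$ and all sets
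$\Lambda$ of $t$ lines in direction $j$, where $1\le t\le L$.
\begin{enumerate}[(i)]
\item One has $k/2\le|A_r^j|\le2k$, and every line has at most $2\delta n$ cells
in $\Omega$.
\item The set $Z(\Lambda)$ is covered by at most $L^3$ of the sets $A_s^j$ and at
most $8n\delta^t+dL\log n$ further positions. If $t=L$, then $L$ further
positions suffice.
\item If $t=1$, then $|Z_r(\Lambda)\cap A_r^j|\le k/5$.
\item If $|Z_r(\Lambda)|\le n^{1-\gamma/2}$, then
$|Z_r(\Lambda)\cap A_r^j|\le k^{1-\gamma/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $dLN^L$ sets $\Lambda$. Say that a term \emph{meets} a line if
the $d-1$ fixed coordinates of the line belong to the corresponding supports of
the term.

\emph{(i).} The size bounds follow from the Chernoff bound, since
$k\ge C\log n$. The number of terms meeting a given line is binomial with mean
$\rho/p$. By \eqref{eq:tail}, it exceeds $\delta/p$ with probability at most
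$n^{-d}$. So with high probability every line is met by at most $\delta/p$
terms, each contributing at most $2k$ cells.

\emph{(ii).} A term meets two given parallel lines with probability at most
$p^d$. The probability that $L$ terms do so is at most $\rho^L\le n^{-3d}$. Thus
with high probability, for every $\Lambda$, at most $L^3$ terms meet more than
one line of $\Lambda$.

A position of $Z(\Lambda)$ outside the supports of those terms is covered, on
each line, by a term that meets no other line of $\Lambda$. Condition on all
supports in the modes other than $j$, and assume that every line in direction
$j$ is met by at most $\delta/p$ terms. The terms available to different lines
are distinct. Hence the number of such positions is dominated by a binomial
variable with parameters $n$ and $\delta^t$. It exceeds $8n\delta^t+dL\log n$
with probability at most $n^{-dL}$. For $t=L$, it exceeds $L$ with probability
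at most $n^{(1-3d)L}$. Both bounds permit a union bound over $\Lambda$.

\emph{(iii) and (iv).} The set $Z_r(\Lambda)$ is independent of $A_r^j$. When it
has at most $2\delta n$ elements, \eqref{eq:tail} bounds the failure probability
in (iii) by $(10e\delta)^{k/5}\le n^{-C/5}$. There are $dRN$ cases. The failure
probability in (iv) is at most $(en^{-\gamma/4})^{k^{1-\gamma/4}}$, which
suffices because $L=k^{o(1)}$.
\end{proof}

\subsection{Foreign Boxes}

\begin{proposition}[Large boxes]\label{prop:boxes}
On the event of Lemma~\ref{lem:lines}, for large $n$:
\begin{enumerate}[(i)]
\item the private cells of every $B_r$ form a linking set;
\item every foreign box not contained in a line has at most $\eta k^d$ cells.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Part (i).} Fix $x\in B_r$, indices $i,i'\in A_r^j$ and a mode $l\ne j$.
Consider the lines in direction $l$ through $x^{j\leftarrow i}$ and
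$x^{j\leftarrow i'}$. By Lemma~\ref{lem:lines}(iii), at most $2k/5<|A_r^l|$
positions of $A_r^l$ fail to be private on one of these lines.

\emph{Part (ii).} Let $F=I_1\times\cdots\times I_d\subseteq\Omega$ have more than
$\eta k^d$ cells and lie in no line. We show that $F$ lies in some $B_r$. Assume
that $I_1$ is a longest side, and let $t=|F|/|I_1|\ge2$ be the number of lines
in direction $1$ through $F$.

If $t\le L$, Lemma~\ref{lem:lines}(ii) gives
\[
|F|\le8tn\delta^t+k^{1+o(1)}\le16n\delta^2+k^{1+o(1)}.
\]
Moreover $n\delta^2\le128n\rho^2+2d^2kp\log^2n\le128ck^d+o(k)$. For small $c$,
this contradicts $|F|>\eta k^d$.

So $t>L$. Apply Lemma~\ref{lem:lines}(ii) to $L$ of the lines. Then $I_1$ is
covered by $L^3$ supports and $L$ further positions, so every side of $F$ has at
most $k^{1+o(1)}$ elements. Since $|F|>\eta k^d$, every side has at least
$k^{1-o(1)}$ elements. It follows that $|I_1\cap A_r^1|\ge k^{1-o(1)}$ for some
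$r$.

Suppose that $I_l\not\subseteq A_r^l$ for some $l\ne1$. Fixing an index of
$I_l\setminus A_r^l$ and varying a third coordinate gives a set $\Lambda$ of $L$
lines in direction $1$ that pass through $F$ and miss $B_r$. Then
$I_1\subseteq Z(\Lambda)=Z_r(\Lambda)$, and
$|Z(\Lambda)|\le k^{1+o(1)}\le n^{1-\gamma/2}$. Lemma~\ref{lem:lines}(iv) gives
$|I_1\cap A_r^1|\le k^{1-\gamma/4}$, a contradiction.

Hence $I_l\subseteq A_r^l$ for all $l\ne1$. In particular
$|I_2\cap A_r^2|\ge k^{1-o(1)}$, and the same argument in direction $2$ gives
$I_1\subseteq A_r^1$.
\end{proof}

\section{Proof of the Exact Threshold}\label{sec:exact}

By Proposition~\ref{prop:boxes}, the cover in Lemma~\ref{lem:cover} consists of
lines and small boxes. The following inequality shows that the lines leave more
cells than the small boxes can cover.

\subsection{The Covering Inequality}

\begin{proposition}[Covering inequality]\label{prop:covering}
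With high probability, the following holds for every nonempty $S\subseteq[R]$
and every family of $m$ lines with
\[
m\le|S|,\qquad m+R-|S|<N .
\]
If $V$ is the set of cells missed by the lines and $v=|V|/n$, then
\begin{equation}\label{eq:covering}
|V\cap\Omega(S)|>\eta k^d\min\{|S|,v\}.
\end{equation}
\end{proposition}

\begin{proof}
Condition on the sizes of all supports, and assume that they are at least
$K=\lceil k/2\rceil$. The supports are then independent uniform sets of these
sizes. Put $h=\min\{|S|,v\}$. Lemma~\ref{lem:cone}(i) gives $h\ge1$ and
$|S|+v\ge N$. Therefore
\begin{equation}\label{eq:product}
|S|\,v/N\ge h/2 .
\end{equation}

\emph{Step 1: A fixed pair $(S,V)$.}
Reveal the boxes outside $S$, and then reveal those in $S$ one at a time. Let
$V_r$ be the part of $V$ not covered by the boxes revealed before $B_r$. Put
\[
\xi_r=
\begin{cases}
|B_r\cap V_r|/|B_r|,&\text{if }|V_r|\ge|V|/2,\\
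1,&\text{otherwise}.
\end{cases}
\]
In the first case, $V_r$ has density at least $\alpha=v/(2N)$ in $[n]^d$. By
Lemma~\ref{lem:coupling}, $K\xi_r$ is the conditional expectation, given $B_r$
and the past, of the number of its $K$ independent witnesses that lie in $V_r$.
As in the treatment of $U$-statistics by \citet{Hoeffding1963}, Jensen's
inequality gives
\[
\mathbb E\bigl[e^{-K\xi_r}\mid\text{past}\bigr]
\le\bigl(1-\alpha(1-e^{-1})\bigr)^K\le e^{-K\alpha/2}.
\]
The final bound also holds in the second case. Multiply these bounds, and use
\eqref{eq:product} and Markov's inequality, to obtain
\begin{equation}\label{eq:fixed}
\mathbb P\Bigl(\sum_{r\in S}\xi_r\le h/16\Bigr)
\le e^{Kh/16}e^{-Kh/8}=e^{-Kh/16}.
\end{equation}

\emph{Step 2: Counting the pairs.}
The event in \eqref{eq:fixed} depends on the lines only through $V$. Consider
the pairs $(S,V)$ with $\lceil h\rceil=t$.

If $|S|\le v$, then $S$ and the family of lines each have at most $t$ members.
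This gives at most $(R+1)^t(dN+1)^t$ pairs. If $v<|S|$, then
\[
R-|S|<N-m\le v\le t .
\]
So there are at most $(R+1)^t$ choices for the complement of $S$, and
Lemma~\ref{lem:cone}(iii) leaves at most $n^{C_0t}$ choices for $V$.

In total there are at most $n^{C_1t}$ pairs, where $C_1$ depends only on $d$.
Since $h\ge t/2$ and $K\ge(C/2)\log n$, the sum of \eqref{eq:fixed} over all
pairs is at most $\sum_{t\ge1}n^{(C_1-C/64)t}=o(1)$.

\emph{Step 3: The second case never occurs.}
On the event of Lemma~\ref{lem:lines}, Lemma~\ref{lem:cone}(ii) gives
\[
|V\cap\Omega|\le2^{d+1}v\cdot2\delta n\le|V|/2 .
\]
Thus $|V_r|\ge|V|/2$ for all $r\in S$. The sets $B_r\cap V_r$, $r\in S$, are
disjoint subsets of $V\cap\Omega(S)$. Hence
$|V\cap\Omega(S)|\ge(k/2)^d\sum_{r\in S}\xi_r>\eta k^dh$.
\end{proof}

\subsection{Minimality, Uniqueness and Recovery}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Work on the events of Lemma~\ref{lem:lines} and
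Proposition~\ref{prop:covering}. Both depend only on the pattern.

\emph{Parts (i) and (ii).}
It suffices to exclude a decomposition with $q\le\min\{R,N-1\}$ terms other than
\eqref{eq:decomposition}. Given one, take $S$ and the foreign boxes from
Lemma~\ref{lem:cover}. Replace each box contained in a line by such a line. This
gives $m$ distinct lines and $m'$ remaining boxes, with
\[
m+m'\le|S|,\qquad m+m'+R-|S|\le q<N .
\]
Let $V$ be the set missed by the lines. Then $m'\le|S|$ and $m'<N-m\le v$. The
remaining boxes cover $V\cap\Omega(S)$, and each has at most $\eta k^d$ cells.
This contradicts \eqref{eq:covering}.

\emph{Part (iii).}
If $\rho\le n^{-\gamma}$, then $2\delta n\le n^{1-\gamma/2}$, so
Lemma~\ref{lem:lines}(iv) applies to single lines. Let $i\notin A_r^j$. Splitting
the slab $\{x^{j\leftarrow i}:x\in B_r\}$ into lines of another direction shows
that at most a fraction $2k^{-\gamma/4}$ of it lies in $\Omega$.

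Let $\Lambda$ consist of $t=\lceil4d/\gamma\rceil+2$ independent uniform lines
through $B_r$ in direction $j$. The first has at most $2\delta n=O(k^d)$ cells in
$\Omega$, so
\[
\mathbb E|Z(\Lambda)\setminus A_r^j|\le O(k^d)(2k^{-\gamma/4})^{t-1}<1 .
\]
Hence $A_r^j=Z(\Lambda)$ for some set $\Lambda$ of at most $t$ lines.

List all products $Z(\Lambda_1)\times\cdots\times Z(\Lambda_d)$, where
$\Lambda_j$ has at most $t$ lines in direction $j$. The list has polynomial
length. Keep the products that lie in $\Omega$, lie in no line, and have more
than $\eta k^d$ cells. Every $B_r$ is kept, and by
Proposition~\ref{prop:boxes} every kept box lies in some $B_r$. No $B_r$ lies in
another, since each has private cells. So the maximal kept boxes are exactly the
$B_r$. Their private cells are now known, and the entries of $\T$ on these
linking sets give the terms $P_r$.
\end{proof}

\section{Arbitrary Sparse Supports}\label{sec:semi}

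When an adversary chooses most of the pattern, $\Omega$ may contain large foreign
boxes. We show that they cover the random witnesses hardly better than lines do.

Assume the hypotheses of Theorem~\ref{thm:semi}. The $t$th indices added to
$D_r^1,\dots,D_r^d$ form a uniform cell, so each term has $K$ independent
witnesses. Put
\[
a=\gamma/(4d^2),\qquad \lambda=n^{2da},\qquad \Delta=2n^{-\gamma}N .
\]
Every support has at most $2n^a$ elements. By \eqref{eq:tail}, with high
probability no index belongs to more than $\Delta$ supports in any mode. We call
this the \emph{frequency bound}. A line is \emph{heavy} if it has more than
$\lambda$ cells in $\Omega$. A witness is \emph{good} if it is private and lies
on no heavy line. Constants in $O(\cdot)$ may depend on $K$, but $M_1$ and $M_2$
below do not.

\subsection{Typical Witnesses}

\begin{lemma}[Few bad witnesses]\label{lem:good}
Let $M_1=\lceil1/a\rceil$. With high probability, for every $r$:
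\begin{enumerate}[(i)]
\item for all $j$ and $i$, at most $M_1$ witnesses $x$ of $r$ have
$x^{j\leftarrow i}\in\bigcup_{s\ne r}B_s$;
\item at most $M_1$ witnesses of $r$ are not good.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the other terms, and assume that they satisfy the frequency bound.
Their boxes occupy at most $\Delta(2n^a)^{d-1}\le n^{-\gamma/2}N$ cells of each
hyperplane $x_j=i$. So a witness of $r$ has the property in (i) with probability
at most $n^{-\gamma/2}$, and fails to be private with at most the same
probability.

A heavy line has more than $\lambda/2$ cells in the other boxes. These boxes
have at most $N(2n^a)^d$ cells in total, so a witness lies on such a line with
probability $O(n^{-da})$.

The witnesses are independent. Each of the $O(n^d)$ assertions therefore fails
with probability $O(n^{-da(M_1+1)})=o(n^{-d})$.
\end{proof}

For a cell $x$, put $Z_j(x)=\{i:x^{j\leftarrow i}\in\Omega\}$. Every box in
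$\Omega$ that contains $x$ lies in $\prod_jZ_j(x)$. A witness $y$ of a term $s$
is \emph{near} $x$ if $y\in\prod_jZ_j(x)$, $x\notin B_s$, and $y$ differs from
$x$ in at least two coordinates.

\begin{lemma}[Few near witnesses]\label{lem:near}
Let $t=\lceil2(d+1)/\gamma\rceil$ and $M_2=(2d^2+1)t$. With high probability,
every cell that lies on no heavy line has at most $M_2$ witnesses near it.
\end{lemma}

\begin{proof}
Fix $x$. We bound the probability that the frequency bound holds, $x$ lies on no
heavy line, and more than $M_2$ witnesses are near $x$. Deleting a witness means
withdrawing its contribution to the $d$ supports of its term.

\emph{Step 1: Removing dependence.}
Let $y$ be near $x$. For each $j$, there are at most $d$ witnesses whose presence
keeps $x^{j\leftarrow y_j}$ in $\Omega$ when all others are deleted. Fix such
choices and call them the \emph{helpers} of $y$. There are at most $d^2$
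helpers. A loopless directed graph with outdegrees at most $d^2$ is
$(2d^2+1)$-colorable. Hence there is a set $W$ of $t$ near witnesses, none of
which is a helper of another.

\emph{Step 2: A fixed set $W$.}
Fix the labels of $W$, and use the superscript $-$ for the pattern with $W$
deleted. Let $E_W$ be the set of terms $s$ with $x_l\in A_s^{l,-}$ for some $l$.
Condition on this reduced pattern. We may assume that $|Z_j^-(x)|\le\lambda$ for
all $j$ and that $|E_W|\le d\Delta$.

Suppose that $W$ is as in Step~1, and let $y\in W$ belong to the term $s$. For
each $j$, either $y_j\in Z_j^-(x)$, or $x^{j\leftarrow y_j}$ lies in the box
obtained from $B_s^-$ by restoring $y$ alone. The second alternative cannot hold
for two values of $j$, because $x\notin B_s$. If it holds for $j$, choose
$l\ne j$ with $y_l\ne x_l$. Then $x_l\in A_s^{l,-}$, so $s\in E_W$.

Thus either all $d$ coordinates of $y$ lie in the corresponding sets $Z_j^-(x)$,
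or $d-1$ of them do and $s\in E_W$. These events are conditionally independent
over $y\in W$, with probabilities at most
\[
\pi_1+\pi_2\mathbf 1\{s\in E_W\},\qquad
\pi_1=(\lambda/n)^d,\quad \pi_2=d(\lambda/n)^{d-1}.
\]

\emph{Step 3: Summing over $W$.}
Let $E$ be defined like $E_W$ for the full pattern. Then $E_W\subseteq E$ and
$|E|\le|E_W|+t$. The probability in question is therefore at most
\[
\mathbb E\Bigl[\mathbf 1\{|E|\le d\Delta+t\}
\sum_W\prod_{y\in W}\bigl(\pi_1+\pi_2\mathbf 1\{s(y)\in E\}\bigr)\Bigr]
\le\bigl(KR\pi_1+K(d\Delta+t)\pi_2\bigr)^t,
\]
where $s(y)$ is the term of $y$. Since $\lambda^d=n^{\gamma/2}$, this is
$O(n^{-\gamma t/2})=O(n^{-d-1})$. A union bound over $x$ completes the proof.
\end{proof}

\subsection{Replacing Foreign Boxes by Lines}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
Choose $K$ large enough for Lemma~\ref{lem:coarse}, with
$\varepsilon K/2\ge3M_1+2M_2$. Since $K>2M_1$, Lemma~\ref{lem:good}(i) shows that
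the private cells of every $B_r$ form a linking set.

A foreign box $F=I_1\times\cdots\times I_d$ contains at most $M_1$ witnesses of
any term $r$. Otherwise, for each $j$ and $i\in I_j$, some witness $x\in F$ of
$r$ would have $x^{j\leftarrow i}$ outside all the other boxes. That cell lies
in $F\subseteq\Omega$, hence in $B_r$. So $i\in A_r^j$, and $F\subseteq B_r$.

We claim that one line contains all but at most $2(M_1+M_2)$ of the good
witnesses in $F$. Let $x$ be a good witness in $F$. By Lemma~\ref{lem:near} and
the previous paragraph, all but $M_1+M_2$ witnesses in $F$ differ from $x$ in at
most one coordinate. If no good witness in $F$ differs from $x$ in exactly one
coordinate, any line through $x$ proves the claim. Otherwise let $x'$ be such a
witness, and apply the same bound to $x'$. A cell that differs from each of $x$
and $x'$ in at most one coordinate lies on the line through them. This proves
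the claim.

Suppose that uniqueness fails for some values. By Lemma~\ref{lem:cover}, the
good witnesses of some nonempty $S$ are covered by at most $|S|$ foreign boxes.
By the claim and Lemma~\ref{lem:good}(ii), at most $|S|$ lines cover all but
$(3M_1+2M_2)|S|$ witnesses of $S$. This contradicts Lemma~\ref{lem:coarse}.
\end{proof}

\section{Very Sparse Factors}\label{sec:pairs}

When the supports have logarithmic or smaller size, one prescribed box may lie
inside another, and covering alone cannot prove uniqueness. We treat a sparse
set of exceptional terms by positive scattering and the rest by covering.

\subsection{The Positive Scattering Criterion}

Let $G$ be the graph on $[R]$ in which two terms are adjacent if their supports
intersect in at least $d-1$ modes. This is the fully activated bridge graph of
\citet{WY2026a}. Connectedness and adjacency refer to $G$. For $r\in S$, call
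$A_r^j$ \emph{covered in $S$} if it lies in the union of the sets $A_s^j$ with
$s\in S\setminus\{r\}$.

For $|S|\ge2$, let $d_j(S)$ be the dimension of the span of the mode-$j$ factors
in $S$, and put $\beta(S)=\sum_j(d_j(S)-1)$. The scattering term $\tau(S)\ge0$
depends only on the terms in $S$. We use three facts from
\citet[Theorems~1 and~3, Proposition~7]{WY2026a}.
\begin{enumerate}
\item[(S1)] If $\beta(S)+\tau(S)\ge2|S|-1$ whenever $|S|\ge2$, the decomposition
is unique.
\item[(S2)] If $S$ is disconnected, then $\tau(S)=\infty$. Otherwise
$\tau(S)\le d$.
\item[(S3)] If there are two modes in which no support is covered in $S$, then
$\tau(S)\ge1$.
\end{enumerate}
For (S3), their Proposition~7 makes every pair in $S$ facet-opposite in both
modes, and their Theorem~3(ii) then excludes $\tau(S)=0$.

\subsection{Small Configurations}

Theorem~\ref{thm:exact} proves Theorem~\ref{thm:pairs} when $k=np\ge C\log n$,
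so assume that $k<C\log n$. Fix a constant $K$ that is large enough for
Lemma~\ref{lem:coarse}, with $K\ge6d^2$ and $\varepsilon K/2\ge12d$. A support
is \emph{small} if it has at most $K$ elements. Put
\[
\sigma=\mathbb P(|A_r^j|=1),\qquad \theta=R/N,\qquad
\mu=R\theta\sigma^{2d-3}.
\]
The notation $\tO$ hides powers of $\log n$. We have
$\mathbb P(|A_r^j|=t)\le\sigma(2k)^{t-1}/t!$. So a support is small with
probability $\tO(\sigma)$, and with high probability all supports have at most
$\log^2n$ elements.

\begin{lemma}[Appearance of nested pairs]\label{lem:birthday}
If $\mu\ge\log n$, there is a nested pair with high probability.
\end{lemma}

\begin{proof}
Split the terms into two halves. Let $X$ count the terms in the first half with
singleton supports in modes $1,\dots,d-1$. Let $Y$ count the terms in the second
half with singleton supports in modes $1,\dots,d-2$. Both means are at least
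$\mu/3$, so $XY/N\ge\mu/5$ with high probability.

Mark each counted term with a uniform point of
$A_r^1\times\cdots\times A_r^{d-1}$. Given the support sizes, the marks are
independent and uniform on $[n]^{d-1}$. The $XY$ events that two marks from
different halves coincide are pairwise independent, each with probability $1/N$.
By Chebyshev's inequality, one occurs with high probability, and it gives a
nested pair.
\end{proof}

From now on assume that $\mu<\log n$. Since
$(\theta\sigma)^{2d-3}\le\theta^2\sigma^{2d-3}=\mu/N$, for large $n$ we have
\begin{equation}\label{eq:rare}
\theta\sigma\le n^{-1/2}.
\end{equation}
Write $A^j(S)=\bigcup_{r\in S}A_r^j$, and define
\[
\ex(S)=\sum_j\Bigl(\sum_{r\in S}|A_r^j|-|A^j(S)|\Bigr),\qquad
\ov(S,S')=\sum_j|A^j(S)\cap A^j(S')| .
\]
The \emph{surplus} of a connected set is $\sur(S)=\ex(S)-(d-1)(|S|-1)$. If $S$
and $S'$ are disjoint, connected and joined by an edge, then
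$\ov(S,S')\ge d-1$ and
\begin{equation}\label{eq:surplus}
\sur(S\cup S')=\sur(S)+\sur(S')+\ov(S,S')-(d-1).
\end{equation}
In particular, surpluses are nonnegative.

\begin{lemma}[First moment]\label{lem:moment}
For fixed $s,u,f$, the probability that some connected set of $s$ terms has
surplus at least $u$ and at least $f$ small supports is at most
$\tO(R\theta^{s-1}n^{-u}\sigma^f)+o(1)$.
\end{lemma}

\begin{proof}
There are at most $R^s$ sets, and each has $f$ small supports with probability
$\tO(\sigma^f)$. Condition on its support sizes, which we may assume are at most
$\log^2n$, and reveal the elements one at a time. Each repeats an earlier element
of the same mode with probability $\tO(1/n)$. The number of repeats is $\ex(S)$,
which must be at least $(d-1)(s-1)+u$. This has probability
$\tO(N^{-(s-1)}n^{-u})$.
\end{proof}

Taking $u=d$ shows that, with high probability,
\begin{equation}\label{eq:bounded}
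\sur(S)<d\qquad\text{for every connected $S$ with }|S|\le9d+2 .
\end{equation}

\begin{lemma}[Small sets]\label{lem:small}
With high probability, either there is a nested pair, or
$\beta(S)+\tau(S)\ge2|S|-1$ for all values and all $S$ with $2\le|S|\le6d$.
\end{lemma}

\begin{proof}
Suppose that $S$ violates the inequality, and put $s=|S|$. By (S2), $S$ is
connected. Let $u_j$ count the supports in mode $j$ that are not covered in $S$.
The corresponding factors, together with any one further factor from $S$, are
linearly independent. Hence $d_j(S)-1\ge\min\{u_j,s-1\}$.

Suppose that $\sum_ju_j\ge2s$. If at most one $u_j$ equals $s$, then
$\beta(S)\ge2s-1$. Otherwise $\beta(S)\ge2s-2$, and (S3) gives $\tau(S)\ge1$.
Neither is possible, so at least $(d-2)s+1$ supports are covered. By
\eqref{eq:bounded}, each has at most $\ex(S)\le(d-1)s\le K$ elements and is
therefore small.

For $s\ge3$, the main term in Lemma~\ref{lem:moment} is
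\[
\tO\bigl(R\theta^{s-1}\sigma^{(d-2)s+1}\bigr)
=\tO\bigl(\mu(\theta\sigma^{d-2})^{s-2}\bigr),
\]
which is $o(1)$ by \eqref{eq:rare}.

For $s=2$, we have $\beta(S)\le2$, so the two supports agree in some $d-2$
modes. At least $2d-3$ supports are covered, so there is an inclusion in a
further mode. If the $d-2$ common supports are singletons, $S$ is a nested pair.
Otherwise $\sur(S)\ge1$, and Lemma~\ref{lem:moment} bounds the probability by
$\tO(\mu/n)+o(1)=o(1)$.
\end{proof}

\subsection{Exceptional and Regular Terms}

A term $r$ is \emph{tangled} if it is adjacent to a connected set $W\not\ni r$
with $|W|\le3$ and $\ov(\{r\},W)\ge d$. A term is \emph{exceptional} if it is
tangled or has a small support. All other terms are \emph{regular}.

\begin{lemma}[Regular boxes]\label{lem:regular}
If $r$ is regular, then $B_r$ meets no other $B_s$. Every box in $\Omega$ that
meets $B_r$ is contained in $B_r$ or in a line.
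\end{lemma}

\begin{proof}
If $B_r$ meets $B_s$, then $W=\{s\}$ shows that $r$ is tangled. Now let
$F=I_1\times\cdots\times I_d\subseteq\Omega$ contain $x\in B_r$, and suppose
that $F$ lies neither in $B_r$ nor in a line. Choose $i\in I_j\setminus A_r^j$
for some $j$, and then $i'\in I_l\setminus\{x_l\}$ for some $l\ne j$. The cells
\[
y=x^{j\leftarrow i},\qquad z=y^{l\leftarrow i'},\qquad y'=x^{l\leftarrow i'}
\]
lie in $\Omega$, and $y,z\notin B_r$. Form $W$ by choosing a term whose box
contains $y$, one for $z$, and, if $y'\notin B_r$, one for $y'$. Consecutive
cells of $x,y,z,y'$ share a line, so $W$ is connected and adjacent to $r$.

The cell $y$ contributes $d-1$ indices to $\ov(\{r\},W)$. A further index is
$x_j$ in mode $j$ if $y'\notin B_r$, and $i'$ in mode $l$ if $y'\in B_r$. So $r$
is tangled, a contradiction.
\end{proof}

\begin{lemma}[Exceptional terms are spread out]\label{lem:exceptional}
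With high probability, every connected set of exceptional terms has at most $6d$
members, and every term has at most $6d$ exceptional neighbors.
\end{lemma}

\begin{proof}
It suffices to show that a connected set $S$ with $|S|\le6d+2$ has at most $6d$
exceptional members. By Lemma~\ref{lem:moment} and \eqref{eq:rare}, the
probability that some such set has $2d$ members with small supports is at most
$\tO(R(\theta\sigma)^{2d-1})+o(1)=o(1)$.

Suppose that $S$ has $4d$ tangled members. Choose $r_1,\dots,r_d$ among them,
with corresponding sets $W_1,\dots,W_d$, so that $r_i\notin W_h\cup\{r_h\}$ for
$h<i$. Starting from the empty set, add $W_1,r_1,\dots,W_d,r_d$ in this order,
and then the rest of $S$. By \eqref{eq:surplus}, the total surplus of the
connected components never decreases, and it increases whenever an $r_i$ is
added. The final set is connected, has at most $9d+2$ members, and has surplus
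at least $d$. This contradicts \eqref{eq:bounded}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
We have reduced to $k<C\log n$ and $\mu<\log n$. Given the support sizes, use
Lemma~\ref{lem:coupling} to place $K$ witnesses in each box with no small
support. Give the other terms independent dummy witnesses. With high probability
no line contains three witnesses of one term, since the failure probability is
$O(R/N^2)$. Assume this and the events of Lemmas~\ref{lem:coarse},
\ref{lem:small} and \ref{lem:exceptional}. Suppose that there is no nested pair,
and consider any nonnegative decomposition of $\T$ with at most $R$ terms.

\emph{Step 1: The exceptional part.}
Let $\mathcal E$ be the set of exceptional terms, $\T_{\mathcal E}$ their sum,
and $\Omega_{\mathcal E}$ its support. Connected subsets of $\mathcal E$ have at
most $6d$ members. By Lemma~\ref{lem:small}, (S1) and (S2), the prescribed
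decomposition of $\T_{\mathcal E}$ is unique.

By Lemma~\ref{lem:regular}, $\T_{\mathcal E}$ is the restriction of $\T$ to
$\Omega_{\mathcal E}$. A competing term that meets $\Omega_{\mathcal E}$ is
supported either in $\Omega_{\mathcal E}$ or in a line. In both cases its
restriction to $\Omega_{\mathcal E}$ has rank one. So at least $|\mathcal E|$
competing terms meet $\Omega_{\mathcal E}$.

\emph{Step 2: Every regular box contains a competing term.}
Let $r$ be regular. A line that meets both $B_r$ and an exceptional box $B_s$
makes $s$ a neighbor of $r$. Since $r$ is not tangled,
$\ov(\{r\},\{s\})=d-1$, and so $r$ and $s$ determine the line. Thus at most $6d$
lines meet both $B_r$ and $\Omega_{\mathcal E}$.

Let $S$ be the set of regular terms whose boxes contain no competing support. By
Step~1, at most $|S|$ competing supports miss $\Omega_{\mathcal E}$ and lie in
no regular box. Each of them lies in a line, by Lemma~\ref{lem:regular}. These
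lines cover every witness of $S$, apart from at most $12d|S|$ witnesses on lines
meeting $\Omega_{\mathcal E}$. Lemma~\ref{lem:coarse} forces $S=\varnothing$.

\emph{Step 3: Identifying the terms.}
By counting, each regular box $B_r$ supports exactly one competing term $Q_r$,
and exactly $|\mathcal E|$ terms remain, all meeting $\Omega_{\mathcal E}$. So
$Q_r$ agrees with $P_r$ on $B_r$ outside at most $6d$ lines. Since $d\ge3$, a
line contains at most a fraction $1/K$ of any slab $\{x\in B_r:x_j=i\}$. As
$12d<K$, the remaining cells form a linking set, and $Q_r=P_r$. The other
competing terms sum to $\T_{\mathcal E}$, so by Step~1 they are the exceptional
terms.
\end{proof}

\section{Consequences}\label{sec:consequences}

We first read off the critical support size from Theorem~\ref{thm:pairs}. We then
show that positive scattering alone stops well short of the threshold.

\begin{corollary}[Sparsity threshold]\label{cor:sparsity}
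Fix $\kappa,\alpha>0$. Let $np=\kappa\log n$ and
$R=n^{\alpha+o(1)}\le(1-\varepsilon)N$. With high probability, the Bernoulli
pattern is identifiable if
\[
\kappa>\frac{2\alpha-d+1}{2d-3},
\]
and gives no unique decomposition if the reverse strict inequality holds.
\end{corollary}

\begin{proof}
Here $\sigma=n^{-\kappa+o(1)}$, so $\mu=n^{2\alpha-d+1-(2d-3)\kappa+o(1)}$. If the
exponent is positive, apply Lemma~\ref{lem:birthday}. If it is negative, then by
\eqref{eq:bounded} any nested pair has at least $2d-3$ small supports.
Lemma~\ref{lem:moment} bounds the probability of this by $\tO(\mu)+o(1)=o(1)$,
and Theorem~\ref{thm:pairs} applies.
\end{proof}

For third-order tensors with $(1-\varepsilon)n^2$ terms, the critical mean
support size is thus $\frac23\log n$.

\begin{proposition}[Range of positive scattering]\label{prop:scattering}
Assume \eqref{eq:regime} and $R\ge5N/(np)$. With high probability there is a set
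$S$ with $\beta(S)+\tau(S)<2|S|-2$, for all values and for every grouping of the
modes into at least two groups.
\end{proposition}

\begin{proof}
Put $k=np$. Give each term $\lceil k/2\rceil$ witnesses by
Lemma~\ref{lem:coupling}, project them onto the last $d-1$ coordinates, and pair
them up. Each term supplies at least $k/5$ independent uniform edges on $N$
vertices, so there are at least $N$ edges. With high probability some component
has at least $N/2$ vertices \citep{ER1960}. The terms that supply its edges form
a connected set $S$ in $G$, with $|S|\ge N/(2k)\ge n^{d-2+\gamma}/2$.

Grouping modes preserves adjacency, so $\tau(S)\le d$ by (S2). At most one group
has more than $d/2$ modes, so $\beta(S)\le|S|+dn^{\lfloor d/2\rfloor}$. Since
$\lfloor d/2\rfloor\le d-2$, we obtain $\beta(S)+\tau(S)\le(1+o(1))|S|$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For sparse random factors, nonnegativity identifies about $d$ times as many terms
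as the parameter count permits over $\mathbb C$. Uniqueness holds up to exactly
$n^{d-1}-1$ terms, whatever the nonzero values. Slightly below this threshold,
a constant number of random indices per factor suffices, and the only
obstruction among very sparse random factors is a nested pair.

Three questions are left open. First, the proofs use the zeros of $\T$, and we do
not know the threshold when the factors are sparse but their sum is strictly
positive. Second, Theorem~\ref{thm:pairs} may remain true up to $R=n^{d-1}-1$,
but our union bound at that length needs a large constant in $np\ge C\log n$.
Third, we have no polynomial-time recovery algorithm at constant density or for
the adversarial patterns of Theorem~\ref{thm:semi}.

\end{document}
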